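# The faces of Nelson's logic and other finite-valued equilibrium logics: a complexity trichotomy for conservative languages with agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fandinno and Fariñas del Cerro obtain abstract argumentation and logic programming from Nelson's logic N4 by choosing a few derived connectives. We classify the formalisms that arise from an arbitrary finite choice of connectives, applied to atoms. We assume that theories may also contain any formula about a single atom (the language is *conservative*) and constraints giving two atoms the same status (*agreement*). Each such formalism falls in one of three cases. In the first, equilibrium models can be found in polynomial time. In the second, they can be checked in polynomial time and their existence is NP-complete, as for Dung's stable extensions. In the third, checking is coNP-complete and existence is coNP-hard. Two decidable algebraic conditions separate the cases. Under the same assumptions, the theorem holds in every finite-valued equilibrium logic, and so extends Bulatov's dichotomy for conservative constraint satisfaction to nonmonotonic reasoning.

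## 1 Introduction

Logic programs under the stable model semantics (Gelfond and Lifschitz 1988) and abstract argumentation frameworks (AFs; Dung 1995) pose the same two tasks: to find a candidate solution, and to check that everything in it is justified. For normal programs, and for AFs under the stable semantics, the check is easy and the existence of a solution is NP-complete (Marek and Truszczyński 1991; Dimopoulos and Torres 1996). For disjunctive programs the check is itself coNP-complete (Eiter and Gottlob 1995).

The constructive logic of Nelson (1949) gives these formalisms a common ground. Pearce (1996) characterized stable models as its *equilibrium models*, and Odintsov and Pearce (2005) carried this over to the paraconsistent logic N4. Fandinno and Fariñas del Cerro (2022) then defined attack and support as connectives of N4, so that a framework becomes a theory with one formula for each link. Seen this way, a formalism is a choice of connectives, and argumentation and logic programming are two choices among infinitely many. Which of the others are tractable, which are as hard as argumentation, and which are harder?

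In this paper we answer this question for every finite set of connectives, applied to atoms, under two assumptions. Theories may contain arbitrary formulas about a single atom, such as facts, choices and constraints. They may also contain *agreements*, which are integrity constraints saying that two atoms have the same status. We call such a language a *face*. Its complexity is governed by two conditions. Both refer to *cyclic* operations, whose value does not change when their arguments are rotated.

> **EM** *Some cyclic operation, applied atom by atom, merges equilibrium models of any theory into an equilibrium model.*
>
> **RC** *If all the models that refute a candidate weaken one atom in the same way, then a cyclic operation, depending only on that weakening, merges them into another refuting model.*

If both conditions hold, equilibrium models can be found in polynomial time. If only **RC** holds, their existence is NP-complete. If **RC** fails, checking a candidate is coNP-complete and existence is coNP-hard. Both conditions are decidable. The result holds for the faces of every finite-valued equilibrium logic, of which the nine-valued here-and-there version of N4 is one.

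Classifications of this kind begin with Schaefer (1978) for Boolean constraints. For constraint satisfaction over all finite domains, Bulatov (2011) settled the *conservative* case, in which all unary constraints are available, and Bulatov (2017) and Zhuk (2020) the general one. We use these theorems, and the conservative one is the special case of ours in which nothing is minimized. For Boolean constraints there are also classifications of nontrivial solutions (Creignou and Hébrard 1997), minimal model checking (Kirousis and Kolaitis 2003) and minimal inference (Durand et al. 2012). Nordh and Jonsson (2004) treat circumscription with varying atoms over three values.

The closest work on answer sets is by Truszczyński (2011), who classifies disjunctive programs by the numbers of head atoms, positive literals and negative literals in their rules. He also names the obstacle to a Schaefer-style theorem: the answer sets of a program are not the intersection of those of its rules. Indeed, being an equilibrium model is a global condition, so **EM** does not turn a theory into a constraint satisfaction instance of polynomial size. Our main step is to show that **EM** nevertheless confines the search to polynomially many candidates. It rests on the Absorption Theorem of Barto and Kozik (2012), and on chains of subalgebras in the style of Zhuk (2024) and Brady (2022).

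## 2 Background

### 2.1 Nelson's Logic and Equilibrium Models

An *explicit literal* is an atom $a$ or its strong negation ${\sim}a$. An *HT-interpretation* is a pair $\langle\mathbf H,\mathbf T\rangle$ of sets of explicit literals with $\mathbf H\subseteq\mathbf T$. The sets may contain both $a$ and ${\sim}a$.

Formulas built from explicit literals with $\bot,\wedge,\vee,\to$ are evaluated intuitionistically on two worlds $h\le t$, with $\mathbf H$ true at $h$ and $\mathbf T$ true at $t$. Strong negation of a compound formula is moved inwards by the laws of N4, and $\neg\varphi$ stands for $\varphi\to\bot$. A *model* of a theory makes it true at both worlds. An *equilibrium model* is a model $\langle\mathbf T,\mathbf T\rangle$ such that no $\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H\subsetneq\mathbf T$ is a model.

### 2.2 Attacks and Supports as Connectives

Fandinno and Fariñas del Cerro (2022) define support and attack by

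$$\varphi\Rightarrow\psi\ :=\ (\neg{\sim}\varphi\wedge\varphi)\to\psi,\qquad\qquad \varphi\leadsto\psi\ :=\ \varphi\Rightarrow{\sim}\psi .$$

An atom $a$ is *accepted* in $\langle\mathbf T,\mathbf T\rangle$ if $a\in\mathbf T$ and ${\sim}a\notin\mathbf T$. An AF is translated into the theory with a fact for each argument and $a\leadsto b$ for each attack. By their Theorem 2, the equilibrium models of this theory correspond one-to-one to the stable extensions of the AF.

### 2.3 Constraint Satisfaction and Cyclic Operations

For a finite family $\mathcal F$ of relations, $\mathrm{CSP}(\mathcal F)$ is the satisfiability problem for conjunctions of constraints from $\mathcal F$. An operation *preserves* a relation if, applied coordinatewise to tuples of the relation, it yields a tuple of the relation. An operation $c$ of arity $p\ge2$ is *cyclic* if $c(x_1,\dots,x_p)=c(x_2,\dots,x_p,x_1)$. It is *idempotent* if $c(x,\dots,x)=x$.

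We write $B\le A$ if $B$ is a nonempty subalgebra of $A$. Such a $B$ *absorbs* $A$ if some term takes its value in $B$ whenever all but at most one of its arguments are in $B$. The algebra $A$ is *absorption-free* if only $A$ absorbs it. We use four known results.

**Fact 1** (Bulatov et al. 2005; Barto and Kozik 2012, Theorems 1.4 and 4.1, applied to the core). *Let $\mathcal F$ be a family of relations on a finite set $A$. If some cyclic operation preserves $\mathcal F$, then there is one of every prime arity $p>|A|$. Otherwise $\mathrm{CSP}(\mathcal F')$ is NP-complete for some finite $\mathcal F'\subseteq\mathcal F$.*

**Fact 2** (Bulatov 2017; Zhuk 2020). *If an idempotent cyclic operation preserves a finite family $\mathcal F$ of relations on a finite set, then $\mathrm{CSP}(\mathcal F)$ is in P, also when some variables are given fixed values.*

This extends to variables of several sorts, with one such operation of a common arity on each sort, by taking the product of the sorts as the domain.

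**Fact 3** (Bulatov et al. 2005; Barto and Kozik 2012; see Zhuk 2024, Corollary 3). *A finite idempotent algebra $A$ has a cyclic term of every prime arity $p>|A|$, unless some subalgebra has a two-element quotient on which all operations are projections.*

**Fact 4** (Barto and Kozik 2012, Theorem 2.3). *Let $P,Q$ be finite, idempotent, absorption-free algebras with a common cyclic term. If $R\le P\times Q$ projects onto both factors and is connected as a bipartite graph, then $R=P\times Q$.*

## 3 Faces of an Equilibrium Logic

Our proofs use only the following features of equilibrium logic.

**Definition 1.** A *finite-valued equilibrium logic* consists of a finite set $V$ of values, a nonempty subset $D$ of *total* values, and a map $v\mapsto\hat v$ from $V$ to $D$ that fixes each element of $D$. We put $V_d=\{v:\hat v=d\}$. A *connective* is a relation $R\subseteq V^n$ such that $(v_1,\dots,v_n)\in R$ implies $(\hat v_1,\dots,\hat v_n)\in R$.

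**Definition 2.** Let $\mathcal C$ be a set of connectives. A *$\mathcal C$-theory* $\Gamma$ is a finite set of constraints $R(x_1,\dots,x_n)$, where $R\in\mathcal C$ and the $x_i$ are atoms, possibly repeated. A *model* is a map from the atoms of $\Gamma$ to $V$ that satisfies all constraints. It is *total* if its values are in $D$.

A *challenger* of a total model $T$ is a model $H\ne T$ with $\hat H=T$. An *equilibrium model* is a total model without challengers. We write $\mathit{Ch}(\Gamma,T)$ for the set of challengers of $T$ and $\mathit{Eq}(\Gamma)$ for the set of equilibrium models. Both are regarded as relations with one coordinate for each atom.

In Nelson's logic the values are the nine pairs $(\alpha,\beta)$ with $\alpha\subseteq\beta\subseteq\{+,-\}$. Here $\alpha$ records which of $a,{\sim}a$ belong to $\mathbf H$, and $\beta$ does the same for $\mathbf T$. The hat sends $(\alpha,\beta)$ to $(\beta,\beta)$. We call the total values $\mathbf u$ (unknown), $\mathbf t$ (true), $\mathbf f$ (false) and $\mathbf b$ (both).

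**Proposition 1.** *Over these nine values, the connectives of Definition 1 are exactly the sets of HT-models of N4 formulas, and the two notions of equilibrium model coincide.*

Definition 1 also covers equilibrium logic without strong negation (three values) and with consistent strong negation (five values). Taking powers of $V$ covers formalisms in which each argument is represented by a fixed number of atoms.

**Definition 3.** A *face* is a finite set of connectives that contains all unary connectives and the *agreement* ${\approx}=\{(v,w):\hat v=\hat w\}$. The face *generated* by a finite set of connectives is obtained by adding these.

In Nelson's logic, $a\approx b$ is the formula $(\neg a\leftrightarrow\neg b)\wedge(\neg{\sim}a\leftrightarrow\neg{\sim}b)$. It discards candidates and justifies nothing. Unary connectives allow us to forbid a non-total value at an atom. They also allow us to forbid a total value $d$, by excluding all of $V_d$. An atom is *frozen* if all non-total values are forbidden at it, which is the effect of a choice rule.

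For a face $\mathcal C$ we study two problems.

- **Checking:** given a $\mathcal C$-theory $\Gamma$ and a total interpretation $T$, is $T\in\mathit{Eq}(\Gamma)$?
- **Existence:** given a $\mathcal C$-theory $\Gamma$, is $\mathit{Eq}(\Gamma)\neq\varnothing$?

**Example 1.** Consider the face generated by the support $x\Rightarrow y$ and the face generated by the implication $x\to y$. In both, total models are closed under the maximum for the order $\mathbf u<\mathbf f<\mathbf b<\mathbf t$, so a total model is easy to find. We will see that checking is easy in both as well. This information does not determine the complexity of existence.

## 4 The Complexity of a Face

Let $e$ be a non-total value and $T$ a total model of $\Gamma$. We say that $(\Gamma,T)$ is *$e$-rooted* if there is an atom $x$, its *root*, such that $H(x)=e$ for every challenger $H$ of $T$.

**Definition 4.** A face $\mathcal C$ satisfies

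- **EM** if some cyclic operation on $D$ preserves $\mathit{Eq}(\Gamma)$ for all $\mathcal C$-theories $\Gamma$;
- **RC** if, for each non-total value $e$, some cyclic operation on $V$ preserves $\mathit{Ch}(\Gamma,T)$ for all $\mathcal C$-theories $\Gamma$ and all $e$-rooted pairs $(\Gamma,T)$.

**Theorem 1.** *Let $\mathcal C$ be a face of a finite-valued equilibrium logic, that is, a finite set of connectives including agreement and all unary connectives.*

1. *If $\mathcal C$ satisfies **RC** and **EM**, then checking and existence are in P, and an equilibrium model can be found in polynomial time when there is one.*
2. *If $\mathcal C$ satisfies **RC** but not **EM**, then checking is in P and existence is NP-complete.*
3. *If $\mathcal C$ does not satisfy **RC**, then checking is coNP-complete and existence is coNP-hard. In this case existence is in $\mathrm P^{\mathrm{NP}}$ if **EM** holds, and is also NP-hard if **EM** fails.*

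Full proofs are in the appendix. Although the two conditions speak about all theories, it is enough to test them on theories of bounded size.

**Proposition 2.** *Given a finite-valued equilibrium logic and a face, it is decidable whether **EM** holds and whether **RC** holds.*

**Corollary 1.** *Let $\mathcal C$ be a face of Nelson's logic.*

1. *Credulous acceptance is polynomially equivalent to existence, and sceptical acceptance to its complement.*
2. *Assume $\mathrm{NP}\ne\mathrm{coNP}$. Then existence for $\mathcal C$ has a polynomial many-one reduction to the existence of stable extensions of AFs if and only if $\mathcal C$ satisfies **RC**.*

Theorem 1 combines two dichotomies, one for each condition.

### 4.1 Checking an Equilibrium Model

**Theorem 2.** *For a face of a finite-valued equilibrium logic, checking is in P if **RC** holds. Otherwise checking is coNP-complete and existence is coNP-hard.*

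*Proof sketch.* Rooted theories that share their root combine like ordinary constraints, which gives hardness. For the algorithm, **RC** says nothing directly about theories that are not rooted. We keep a list of possible values for each atom. Either the constraints restricted to these lists are preserved by an idempotent cyclic operation, and Fact 2 applies, or we can map all models into simpler lists while keeping one chosen non-total value. A recursive call then finds a challenger or shows that the chosen value can be deleted. The depth of the recursion is bounded in terms of $|V|$. ∎

### 4.2 Finding an Equilibrium Model

**Theorem 3.** *For a face of a finite-valued equilibrium logic, if **EM** holds, then a polynomial-time algorithm with an oracle for checking finds an equilibrium model or reports that there is none. Otherwise existence is NP-hard.*

Suppose that a cyclic operation $c$ witnesses **EM**. In the appendix we associate with each nonempty $A\subseteq D$ a nonempty subset $\mathit{Gen}(A)$ of *generic* values. This is a finite table that depends only on $c$.

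Given $\Gamma$, enumerate as $(x_1,e_1),\dots,(x_N,e_N)$ all pairs of an atom and a non-total value. Let $\Gamma_k$ be $\Gamma$ with $e_j$ forbidden at $x_j$ for all $j>k$, and put $E_k=\mathit{Eq}(\Gamma_k)$. Then

$$E_0\supseteq E_1\supseteq\dots\supseteq E_N=\mathit{Eq}(\Gamma),$$

and $S=E_0$ is the set of total models of $\Gamma$. Write $S_y=\{T(y):T\in S\}$. The algorithm repeats the following round.

1. If $S=\varnothing$, report that there is no equilibrium model.
2. For each atom $y$ and each $d\in\mathit{Gen}(S_y)$, find $T_{y,d}\in S$ such that $T_{y,d}(y)=d$ and $T_{y,d}(z)\in\mathit{Gen}(S_z)$ for all $z$.
3. If some $T_{y,d}$ belongs to $E_N$, return it.
4. Otherwise take the least $k$ such that some $T_{y,d}$ is outside $E_k$. Add to $\Gamma$ the constraint that forbids the total value $\hat e_k$ at $x_k$.

*Proof sketch.* In passing from $E_{k-1}$ to $E_k$, only candidates with $T(x_k)=\hat e_k$ can be lost. Glue several copies of $\Gamma_k$ at $x_k$. One copy that justifies $x_k$ does so for all of them. Applying **EM** to the glued theory shows that, among these candidates, $c$ returns a survivor as soon as *one* of its arguments is a survivor. A nonempty set with this property contains all the generic candidates concerned. So the first time a generic candidate is lost, all candidates with $T(x_k)=\hat e_k$ are lost, and step 4 is sound. ∎

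## 5 Supports, Implications and Attacks

We now apply the classification to the connectives of Section 2.2 and to Nelson's own implication.

**Proposition 3.** *Let $\mathcal C$ be the face generated by a nonempty finite set of connectives of the forms*

$$x_1\wedge\dots\wedge x_k\Rightarrow y,\qquad x_1\wedge\dots\wedge x_k\to y,\qquad x_1\wedge\dots\wedge x_k\leadsto y\qquad(k\ge1),$$

*each with distinct variables. Then checking is in P. Existence is in P if the only generator is $x\Rightarrow y$, and NP-complete otherwise.*

**Example 2** (Ex. 1 continued). The face of $x\Rightarrow y$ is tractable and the face of $x\to y$ is NP-complete. The two connectives differ only in that support draws no conclusion from contradictory evidence.

In the face of $x\Rightarrow y$ one can always work with the greatest total model. The next example shows why this cannot be done in general.

**Example 3.** Assign classes in $\mathbb Z_3$ to the total values by $[\mathbf t]=[\mathbf b]=0$, $[\mathbf u]=1$ and $[\mathbf f]=2$. Let $\mathit{next}$ be the connective $\{(v,w):[\hat w]=[\hat v]+1\}$, and consider the face generated by $\mathit{next}$ and $\neg\neg x\wedge\neg\neg y\wedge(x\Rightarrow y)$.

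This face satisfies **RC** and **EM** (see the appendix), so it is tractable. Now take the theory $\mathit{next}(x,y)$ with both atoms frozen. Every total value occurs at each atom in some equilibrium model, but the two atoms never have the same value. Hence no linear order on the total values yields a pointwise greatest or least equilibrium model.

## 6 Discussion

Theorem 1 gives argumentation a definite place among the faces of Nelson's logic. Unless $\mathrm{NP}=\mathrm{coNP}$, every face whose existence problem lies in NP is either tractable or polynomially equivalent to Dung's stable semantics. Adding truth values or auxiliary atoms to each argument does not produce a face of intermediate complexity.

The two assumptions in Definition 3 have different roles. Unary connectives are used throughout. Agreement is used only in NP-hardness proofs, where it lets one theory read the outcome of another without lending it justification. The upper bounds pass to all sublanguages of a face, but the lower bounds need not.

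The third case of Theorem 1 does not give the exact complexity of existence. That problem always lies in $\Sigma_2^{\mathrm P}$. It is $\Sigma_2^{\mathrm P}$-complete for the face generated by $x\wedge y\to z\vee w$, which contains the programs of Truszczyński (2011, Lemma 5(1)). We have not determined which faces reach this bound.

## 7 Conclusion and future work

We have classified the finite conservative languages with agreement, in every finite-valued equilibrium logic, into three cases separated by decidable conditions. Two questions remain. The first is the exact complexity of existence when **RC** fails. The second is what happens without agreement or with fewer unary connectives. In the latter setting, deleting a total value may destroy closure under the cyclic operation, so step 4 of the algorithm needs a replacement.

## References

Barto, L., Brady, Z., Bulatov, A., Kozik, M. and Zhuk, D. 2021. Minimal Taylor algebras as a common framework for the three algebraic approaches to the CSP. In *Proc. LICS*.

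Barto, L. and Kozik, M. 2012. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* 8(1).

Brady, Z. 2022. Notes on CSPs and polymorphisms. arXiv:2210.07383.

Bulatov, A. 2011. Complexity of conservative constraint satisfaction problems. *ACM Transactions on Computational Logic* 12(4).

Bulatov, A. 2017. A dichotomy theorem for nonuniform CSPs. In *Proc. FOCS*.

Bulatov, A., Jeavons, P. and Krokhin, A. 2005. Classifying the complexity of constraints using finite algebras. *SIAM Journal on Computing* 34(3).

Cabalar, P. and Ferraris, P. 2007. Propositional theories are strongly equivalent to logic programs. *Theory and Practice of Logic Programming* 7(6).

Creignou, N. and Hébrard, J.-J. 1997. On generating all solutions of generalized satisfiability problems. *RAIRO Informatique Théorique et Applications* 31(6).

Dimopoulos, Y. and Torres, A. 1996. Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science* 170.

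Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77(2).

Durand, A., Hermann, M. and Nordh, G. 2012. Trichotomies in the complexity of minimal inference. *Theory of Computing Systems* 50(3).

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

Fandinno, J. and Fariñas del Cerro, L. 2022. Abstract argumentation and answer set programming: two faces of Nelson's logic. arXiv:2203.14405.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP*.

Jeavons, P., Cohen, D. and Gyssens, M. 1997. Closure properties of constraints. *Journal of the ACM* 44(4).

Kirousis, L. and Kolaitis, P. 2003. The complexity of minimal satisfiability problems. *Information and Computation* 187(1).

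Marek, W. and Truszczyński, M. 1991. Autoepistemic logic. *Journal of the ACM* 38(3).

Maróti, M. 2011. Tree on top of Maltsev. Manuscript.

Nelson, D. 1949. Constructible falsity. *Journal of Symbolic Logic* 14(1).

Nordh, G. and Jonsson, P. 2004. An algebraic approach to the complexity of propositional circumscription. In *Proc. LICS*.

Odintsov, S. and Pearce, D. 2005. Routley semantics for answer sets. In *Proc. LPNMR*.

Pearce, D. 1996. A new logical characterisation of stable models and answer sets. In *Proc. NMELP*.

Schaefer, T. 1978. The complexity of satisfiability problems. In *Proc. STOC*.

Truszczyński, M. 2011. Trichotomy and dichotomy results on the complexity of reasoning with disjunctive logic programs. *Theory and Practice of Logic Programming* 11(6).

Ursini, A. 1994. On subtractive varieties, I. *Algebra Universalis* 31.

Zhuk, D. 2020. A proof of the CSP dichotomy conjecture. *Journal of the ACM* 67(5).

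Zhuk, D. 2024. A simplified proof of the CSP dichotomy conjecture and XY-symmetric operations. arXiv:2404.01080.

## Proofs of results

**Proof of Proposition 1.** If $\langle\mathbf H,\mathbf T\rangle$ is a model of a formula, so is $\langle\mathbf T,\mathbf T\rangle$. Hence every formula defines a connective.

For the converse we follow Cabalar and Ferraris (2007). Let $\ell$ range over the explicit literals on $x_1,\dots,x_n$, and put
$$\chi_{\mathbf T}=\bigwedge_{\ell\in\mathbf T}\neg\neg\ell\ \wedge\bigwedge_{\ell\notin\mathbf T}\neg\ell .$$
The formula $\neg\chi_{\mathbf T}$ excludes exactly the interpretations with second component $\mathbf T$. For $\mathbf H\subsetneq\mathbf T$, the formula $\chi_{\mathbf T}\wedge\bigwedge\mathbf H\to\bigvee(\mathbf T\setminus\mathbf H)$ excludes exactly $\langle\mathbf H,\mathbf T\rangle$. A connective that omits $\langle\mathbf T,\mathbf T\rangle$ omits every $\langle\mathbf H,\mathbf T\rangle$, so it is defined by a conjunction of such formulas.

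Finally, the challengers of $\langle\mathbf T,\mathbf T\rangle$ are the models $\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H\subsetneq\mathbf T$. ∎

### Auxiliary results for Theorem 2

A *list* is a set $M$ with $d\in M\subseteq V_d$ for some $d\in D$. We write $0$ for the total element of whichever list is under consideration, and call its other elements *proper*.

Let $\mathcal S$ be a family of lists, and put $\mathit{Dom}_k=\bigcup_{M\in\mathcal S}M^k$. An *$\mathcal S$-operation* is a map $g:\mathit{Dom}_k\to V$ with two properties:

- $g(u_1,\dots,u_k)\in\{u_1,\dots,u_k,0\}$;
- if $R\in\mathcal C$ and $r_1,\dots,r_k\in R$ are the rows of a matrix whose columns are in $\mathit{Dom}_k$, then $g(r_1,\dots,r_k)\in R$.

The $\mathcal S$-operations include the projections and are closed under composition. By the definition of a connective, they also include the constant $0$.

A *filter* is an $\mathcal S$-operation $g$ of arity $r\ge2$, not identically $0$, such that $g(\bar u)\in\{u_1,0\}$ always, and $g(\bar u)=0$ unless $u_1,\dots,u_r$ are proper and pairwise distinct.

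**Lemma 1.** *Let $\mathcal C$ satisfy **RC**, and let some list in $\mathcal S$ contain a proper value. Then at least one of the following holds.*

- *(a) Some unary $\mathcal S$-operation fixes one proper value and sends another to $0$.*
- *(b) There is a filter.*
- *(c) There is an idempotent cyclic $\mathcal S$-operation.*

*Proof.* Suppose that (a) and (b) fail. Then each unary operation is the identity or the constant $0$. So each operation $g$ is either idempotent or *null*, meaning that $g(x,\dots,x)=0$ for all $x$. Let $\Pi_k$ be the set of tuples in $\mathit{Dom}_k$ on which all null $k$-ary operations vanish. It contains the constant tuples.

*Step 1. If some null operation is not identically $0$, there is an operation $s$ with $s(x,x)=0$ and $s(x,0)=x$.* (This is a subtraction in the sense of Ursini 1994.)

Choose a null $g$ and a tuple $\bar u$ with $g(\bar u)\ne0$ so that the number $r$ of distinct proper values in $\bar u$ is least. Call these values $a_1,\dots,a_r$, with $g(\bar u)=a_1$.

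Suppose $r\ge2$. Define $h(x_1,\dots,x_r)$ from $g$ by putting $x_i$ where $\bar u$ has $a_i$, and $0$ where it has $0$. Then $h(\bar a)=a_1$. By minimality, $h$ vanishes unless its arguments are proper and distinct. Therefore $h(h(\bar x),x_2,\dots,x_r)$ equals $x_1$ when $h(\bar x)=x_1$, and equals $0$ otherwise. It is a filter, a contradiction.

So $r=1$. Define $s(x,y)$ from $g$ by putting $x$ where $\bar u$ has $a_1$, and $y$ where it has $0$. Then $s$ is null and $s(a_1,0)=a_1$. The unary operation $s(x,0)$ is therefore the identity.

*Step 2. For every $k$ there is a tuple $\rho=(\rho_1,\dots,\rho_k)$ of $k$-ary operations that maps $\mathit{Dom}_k$ onto $\Pi_k$ and fixes $\Pi_k$ pointwise.*

Among the tuples of operations that fix $\Pi_k$ pointwise, choose $\rho$ with smallest image. Suppose that this image contains some $\bar w\notin\Pi_k$. Then $g(\bar w)=w_i\ne0$ for some null $g$ and some $i$, and Step 1 provides $s$.

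Consider the map that replaces the coordinate $x_i$ by $s(x_i,g(\bar x))$ and keeps the others. It fixes $\Pi_k$ pointwise and adds one zero to $\bar w$. The zero tuple is in $\Pi_k$, so a composition $\theta$ of at most $k$ such maps sends $\bar w$ into $\Pi_k$. Since $\Pi_k$ is contained in the image of $\rho$, the map $\theta\circ\rho$ has a smaller image, a contradiction.

*Step 3. For some $k\ge2$, an idempotent $\mathcal S$-operation coincides on $\Pi_k$ with a cyclic operation on $V$.*

Let $e$ be a proper value that occurs in $\mathcal S$. Let $f$, of arity $k$, be the operation given by **RC** for $e$. We adapt the indicator construction of Jeavons et al. (1997). Let $\Delta$ have the tuples in $\Pi_k$ as atoms, and contain every constraint over $\mathcal C$ that is satisfied by all the projections $P_i:\bar u\mapsto u_i$. The map $T:\bar u\mapsto0$ is a total model of $\Delta$.

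Let $H$ be a model of $\Delta$ with $\hat H=T$. The unary constraints give $H(\bar u)\in\{u_1,\dots,u_k,0\}$. Moreover, $\rho$ turns a matrix with rows in $R\in\mathcal C$ and columns in $\mathit{Dom}_k$ into one with rows in $R$ and columns in $\Pi_k$. The constraint $R$ on these new columns belongs to $\Delta$. Hence $H\circ\rho$ is an $\mathcal S$-operation.

If $H(e,\dots,e)=0$, this operation is null. It then vanishes on $\Pi_k$, so $H=T$. Thus $(\Delta,T)$ is $e$-rooted, with root $(e,\dots,e)$. The $P_i$ are challengers, so $f(P_1,\dots,P_k)$, which is the restriction of $f$ to $\Pi_k$, is a challenger too. It follows that $f\circ\rho$ is an $\mathcal S$-operation with value $e$ at $(e,\dots,e)$. It is therefore idempotent.

*Step 4. Case (c) holds.*

Regard each $M\in\mathcal S$ as an algebra whose operations are the idempotent $\mathcal S$-operations. Suppose that some $B\le M$ has a two-element quotient on which all operations are projections. Take $u,v\in B$ in different classes.

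If $(u,v)\in\Pi_2$, then $\{u,v\}^k\subseteq\Pi_k$, because identifying variables in a null operation gives a null operation. The operation of Step 3 is then cyclic on the quotient, which is impossible for a projection.

So some null $g$ has $g(u,v)\ne0$, and we may assume $g(u,v)=u$. Step 1 provides $s$. The idempotent operation $s(x,g(x,y))$ sends $(u,v)$ to $0$, so $0\in B$. Take $w\in B$ outside the class of $0$. There are two possibilities for the unary operation $s(0,x)$.

- If $s(0,x)=0$, the idempotent operation $s(x,s(x,y))$ sends both $(w,0)$ and $(0,w)$ to $0$.
- If $s(0,x)=x$, the idempotent operation $s(s(x,y),z)$ is the sum modulo 2 on $\{0,w\}$.

Neither operation is a projection on the quotient, a contradiction.

Fix a prime $p>|V|$. By Fact 3, for each $M\in\mathcal S$ some idempotent $p$-ary operation $c_M$ is cyclic on $M$. Let $\sigma$ denote rotation of a tuple. If an idempotent $p$-ary operation $c$ is cyclic on some of the lists, then
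$$c_M\big(c(\bar x),c(\sigma\bar x),\dots,c(\sigma^{p-1}\bar x)\big)$$
equals $c$ on those lists and is cyclic on $M$. Treating the lists one at a time gives (c). ∎

A family of nonempty sets $K_z\subseteq V$, one for each atom of $\Gamma$, is *arc consistent* if, for every constraint $R(z_1,\dots,z_n)$, the relation $R\cap\prod_iK_{z_i}$ projects onto each $K_{z_i}$. The usual deletion procedure finds an arc consistent subfamily of a given family in polynomial time, or shows that there is none.

Now let $L=(L_z)$ be a family of lists. Call it *reduced* if, for every atom $y$ and proper $a\in L_y$, it has an arc consistent subfamily $K$ with $K_y=\{a\}$. Its *rank* is the number of proper values in $\bigcup_zL_z$ plus $\max_z|L_z|$.

**Lemma 2.** *Let $L$ be reduced, and let case (a) or (b) of Lemma 1 hold for the family $\mathcal S$ of its lists. Then one can compute in polynomial time maps $\phi_z:L_z\to L_z$, with $\phi_z(u)\in\{u,0\}$, such that:*

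1. *applying $\phi$ atom by atom sends models of $\Gamma$ within $L$ to models of $\Gamma$;*
2. *$\phi_y(a)=a$ for some atom $y$ and some proper $a\in L_y$;*
3. *the family $\phi(L)$ has smaller rank than $L$.*

*Proof.* There are finitely many families $\mathcal S$, so the operations of Lemma 1 can be fixed in advance. In case (a), let every $\phi_z$ be the given unary operation. One proper value then disappears from all lists.

In case (b), let $g$ be a filter, and choose $y$ and proper values $a_1,\dots,a_r\in L_y$ with $g(\bar a)=a_1$. For $j=2,\dots,r$, compute an arc consistent subfamily $K^j$ with $K^j_y=\{a_j\}$. Put
$$\phi_z(u)=\begin{cases}u&\text{if }g(u,w_2,\dots,w_r)=u\text{ for all }w_2\in K^2_z,\dots,w_r\in K^r_z,\\0&\text{otherwise.}\end{cases}$$
Then $\phi_y(a_1)=a_1$, which is item 2.

For item 3, take any atom $z$ and any $w\in K^2_z$. If $w=0$, then $\phi_z$ erases all proper values. Otherwise it erases $w$. So every list with a proper value shrinks.

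For item 1, take a constraint $R(z_1,\dots,z_n)$ and a tuple $t\in R$ within $L$. Suppose that $\phi$ erases the proper entry $t_i$. Then $g(t_i,w_2,\dots,w_r)=0$ for some $w_j\in K^j_{z_i}$. By arc consistency there are tuples $t^j\in R$ within $K^j$ with $t^j_i=w_j$. The tuple $g(t,t^2,\dots,t^r)$ is in $R$. It is obtained from $t$ by erasing some entries, among them the $i$-th, but none that $\phi$ keeps. After at most $n$ such steps we reach $\phi(t)$, so $\phi(t)\in R$. ∎

**Proof of Theorem 2.** Suppose that **RC** holds. First test that $T$ is a model. The following procedure decides whether $T$ has a challenger within lists $L_z\subseteq V_{T(z)}$. We call it with $L_z=V_{T(z)}$.

1. While some proper $a\in L_y$ has no arc consistent subfamily $K$ with $K_y=\{a\}$, delete $a$ from $L_y$.
2. If no proper value is left, answer no.
3. If case (c) of Lemma 1 holds, use Fact 2 to decide, for each $y$ and proper $a\in L_y$, whether some model within $L$ has value $a$ at $y$. Answer yes if one does, and no otherwise.
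4. Otherwise take $\phi,y,a$ from Lemma 2 and call the procedure on $\phi(L)$. If it answers yes, answer yes. If not, delete $a$ from $L_y$ and return to step 1.

Step 1 loses no challenger, because a model is an arc consistent family of singletons. In step 4, a challenger $H$ with $H(y)=a$ would give the challenger $\phi(H)$ within $\phi(L)$, so this deletion loses none either. Each call makes at most $n|V|$ recursive calls, where $n$ is the number of atoms, and all have smaller rank. The rank is at most $2|V|$, so the running time is polynomial.

Suppose now that **RC** fails for $e$. By Fact 1 there are finitely many $e$-rooted pairs $(\Gamma^j,T^j)$ such that the CSP over the relations $\mathit{Ch}(\Gamma^j,T^j)$ is NP-complete. Take an instance with at least one constraint, in which every variable occurs in a constraint.

Each coordinate of these relations ranges within a single set $V_d$. If some variable is required to lie in two different such sets, or an empty relation is used, the instance is unsatisfiable and we output a fixed positive instance of checking. Otherwise, identify all variables that occur in root coordinates to one variable $x$. This preserves satisfiability, since they must all take the value $e$.

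Replace each constraint by the corresponding theory $\Gamma^j$ on its variables. This gives a theory $\Gamma$, and the $T^j$ combine into a total model $T$. Every solution of the instance is a challenger of $T$. Conversely, a challenger $H$ differs from $T$ on some copy of some $\Gamma^j$, so $H(x)=e$. It then differs from $T$ on every copy, and so it is a solution.

Thus the instance is unsatisfiable exactly when $T\in\mathit{Eq}(\Gamma)$. Checking is always in coNP, so it is coNP-complete. Adding the unary constraint $V_{T(z)}$ on each atom $z$ reduces checking to existence. ∎

### Auxiliary results for Theorem 3

Let $c$, of arity $p$, witness **EM**. Every subset of $D$ is of the form $\mathit{Eq}(\Gamma)$ for a theory with one atom. So $c$ preserves all subsets of $D$, and in particular it is idempotent.

In this part an *algebra* is a finite nonempty set with one idempotent cyclic $p$-ary operation, also written $c$. An *ideal* of an algebra $A$ is a nonempty $J\subseteq A$ such that $c(a_1,\dots,a_p)\in J$ whenever some $a_i\in J$. (Compare the strongly projective subuniverses of Barto et al. 2021.) Every ideal absorbs $A$.

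**Lemma 3.** *Let $x$ be an atom of $\Gamma$, let $e$ be non-total, and let $\Gamma^-$ be $\Gamma$ with $e$ forbidden at $x$. Put*
$$F=\{T\in\mathit{Eq}(\Gamma^-):T(x)=\hat e\},\qquad J=F\cap\mathit{Eq}(\Gamma).$$
*Then $J$ is empty or an ideal of $F$.*

*Proof.* Let $T_1,\dots,T_p\in F$ with some $T_j\in J$, and put $T=c(T_1,\dots,T_p)$. By **EM** and idempotence, $T\in F$. Let $\Delta$ consist of $p$ copies of $\Gamma$ that share only the atom $x$. Write $[T_1,\dots,T_p]$ for the total model of $\Delta$ that is $T_i$ on the $i$-th copy.

This is an equilibrium model. Indeed, a challenger would restrict, on some copy $i$, to a challenger of $T_i$ in $\Gamma$. Since $T_i\in\mathit{Eq}(\Gamma^-)$, it would take the value $e$ at $x$. Its restriction to copy $j$ would then challenge $T_j$, which is impossible.

The same holds for all $p$ rotations of $[T_1,\dots,T_p]$. Applying $c$ to them gives $[T,\dots,T]$, because $c$ is cyclic. So $[T,\dots,T]\in\mathit{Eq}(\Delta)$. If $H$ challenged $T$ in $\Gamma$, then $[H,\dots,H]$ would challenge $[T,\dots,T]$ in $\Delta$. Hence $T\in J$. ∎

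Call an algebra *basic* if it has at least two elements and is simple and absorption-free. Write $B\preceq A$ if either

- $B$ absorbs $A$, which includes the case $B=A$; or
- $B$ is a *block* $\varphi^{-1}(q)$ of a homomorphism $\varphi$ from $A$ onto a basic algebra.

Blocks are subalgebras by idempotence. Let $\ll$ be the transitive closure of $\preceq$, and call $a$ an *endpoint* of $A$ if $\{a\}\ll A$. This relation is modelled on the chains of Zhuk (2024) and the stable subalgebras of Brady (2022). We derive the properties we need from Fact 4.

**Lemma 4.**

1. *Every algebra has an endpoint.*
2. *If $\pi:A'\to A$ is a surjective homomorphism and $B\ll A$, then $\pi^{-1}(B)\ll A'$.*
3. *If $B,C\ll A$ and $B\cap C\ne\varnothing$, then $B\cap C\ll B$.*
4. *Every ideal of $A$ contains all endpoints of $A$.*
5. *If $A'\le A$ contains all endpoints of $A$, then they are endpoints of $A'$.*

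*Proof.* (1) If $|A|>1$, take a simple quotient with at least two elements. If it is basic, any block is a proper $B\preceq A$. Otherwise the preimage of a proper absorbing subalgebra is one. Continue with $B$.

(2) Both kinds of step are preserved by taking preimages.

(3) First suppose $B,C\preceq A$. We show that $B\cap C\preceq B$. If $C$ absorbs $A$, then $B\cap C$ absorbs $B$ by the same term. So let $C=\varphi^{-1}(q)$, where $\varphi$ maps $A$ onto a basic algebra $P$. If $\varphi(B)=P$, then $B\cap C$ is a block of $B$. If $\varphi(B)$ is a singleton, then $B\cap C=B$. We show that one of these holds.

If $B$ absorbs $A$, then $\varphi(B)$ absorbs $P$ and so equals $P$. If $B$ is a block of a map $\psi$ onto a basic algebra $Q$, consider $R=\{(\varphi(a),\psi(a)):a\in A\}$. The connected components of this bipartite graph induce congruences on $P$ and on $Q$. By simplicity, $R$ is connected or is the graph of a bijection. In the first case $\varphi(B)=P$ by Fact 4. In the second, $\varphi(B)$ is a singleton.

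In general, take chains $A=B_0\succeq\dots\succeq B_m=B$ and $A=C_0\succeq\dots\succeq C_n=C$, and put $G_{i,j}=B_i\cap C_j$. These sets are nonempty. If $G_{i+1,j}\preceq G_{i,j}$ and $G_{i,j+1}\preceq G_{i,j}$, the case just proved gives $G_{i+1,j+1}\preceq G_{i+1,j}$ and $G_{i+1,j+1}\preceq G_{i,j+1}$. By induction on $i+j$, every step in this grid is a $\preceq$-step. Hence $G_{m,n}\ll G_{m,0}=B$.

(4) It suffices to show that an ideal $J$ of $A$ meets every $B\preceq A$, for then $J\cap B$ is an ideal of $B$. Suppose that $B$ absorbs $A$ by some term. Substitute an element of $J$ for one variable that occurs in the term, and elements of $B$ for the others. The value lies in $J\cap B$. If instead $B$ is a block of $\varphi:A\to P$, then $\varphi(J)$ is an ideal of $P$. It absorbs $P$, so it equals $P$, and $J$ meets every block.

(5) Intersect with $A'$ a chain $A=B_0\succeq\dots\succeq B_m=\{a\}$. Absorbing steps remain absorbing. Suppose that $B_{i+1}$ is a block of $\varphi:B_i\to P$. By item 1, every block of $\varphi$ contains an endpoint of $A$, and therefore meets $A'$. So $\varphi$ maps $B_i\cap A'$ onto $P$, and $B_{i+1}\cap A'$ is a block of this restriction. ∎

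**Definition 5.** An element of an algebra $A$ is *generic* if it is the image of an endpoint of some algebra $R$ under a surjective homomorphism $R\to A$. We write $\mathit{Gen}(A)$ for the set of generic elements. It is nonempty by Lemma 4(1).

**Lemma 5.** *Let $X$ be finite, let $S\le D^X$ have projections $S_z$, and put*
$$G=\{T\in S:T(z)\in\mathit{Gen}(S_z)\text{ for all }z\in X\}.$$

1. *For each $y\in X$ and $d\in\mathit{Gen}(S_y)$, some $T\in G$ has $T(y)=d$.*
2. *If $T\in G$ and $x\in X$, then $T$ belongs to every ideal of $F=\{T'\in S:T'(x)=T(x)\}$.*
3. *For any algebras with $\mathit{Gen}(A)\subseteq A'\le A$, we have $\mathit{Gen}(A)\subseteq\mathit{Gen}(A')$.*

*Proof.* (1) Let $\pi:R\to S_y$ be onto, with $\pi(r)=d$ for an endpoint $r$. The algebra
$$R'=\{(r',T)\in R\times S:\pi(r')=T(y)\}$$
projects onto both $R$ and $S$. By Lemma 4(2) and 4(1), it has an endpoint of the form $(r,T)$. Then $T(y)=d$. Since $R'$ maps onto every $S_z$, every $T(z)$ is generic.

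(2) For each $z$, choose a surjective homomorphism $\pi_z:R_z\to S_z$ and an endpoint $r_z$ with $\pi_z(r_z)=T(z)$. The algebra
$$R'=\Big\{\big(T',(r'_z)_z\big)\in S\times\prod_zR_z:\ \pi_z(r'_z)=T'(z)\text{ for all }z\Big\}$$
projects onto every $R_z$. Let $C_z$ consist of its elements with $r'_z=r_z$. By Lemma 4(2), $C_z\ll R'$. The intersection of all the $C_z$ is the single element $(T,(r_z)_z)$. By repeated use of Lemma 4(3), this element is an endpoint of $C_x$.

The first projection maps $C_x$ onto $F$, so the preimage of an ideal of $F$ is an ideal of $C_x$. By Lemma 4(4) it contains that endpoint. Hence the ideal of $F$ contains $T$.

(3) Let $\pi:R\to A$ be onto and let $r$ be an endpoint of $R$. The algebra $\pi^{-1}(A')$ contains all endpoints of $R$ and maps onto $A'$. By Lemma 4(5), $r$ is an endpoint of it. So $\pi(r)\in\mathit{Gen}(A')$. ∎

**Proof of Theorem 3.** Suppose that **EM** holds, and consider one round of the algorithm of Section 4.2. We may assume that $\Gamma$ has at least one atom.

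For each $R\in\mathcal C$, the total tuples of $R$ are the equilibrium models of one constraint on frozen atoms, so $c$ preserves them. It also preserves all subsets of $D$. By Fact 2 we can therefore test whether $S$ is empty, compute the sets $S_y$, and find the models $T_{y,d}$ by fixing one value at a time. These models exist by Lemma 5(1). Steps 3 and 4 need polynomially many oracle calls.

We show that step 4 is sound. Let $G$ be the set of Lemma 5 for $S$, which contains all the $T_{y,d}$. Let $k$ be the index chosen in step 4, and let $m$ be least with $G\not\subseteq E_m$. Then $1\le m\le k$. Put
$$E=E_{m-1},\qquad x=x_m,\qquad d=\hat e_m,\qquad F=\{T\in E:T(x)=d\}.$$
Choose $T\in G\setminus E_m$. It has a challenger in $\Gamma_m$ and none in $\Gamma_{m-1}$. That challenger takes the value $e_m$ at $x$, so $T\in F$.

Let $A_z$ be the projection of $E$ on the atom $z$. Since $G\subseteq E\subseteq S$, Lemma 5(1) gives $\mathit{Gen}(S_z)\subseteq A_z\subseteq S_z$. By Lemma 5(3), $T(z)\in\mathit{Gen}(A_z)$ for every $z$. By Lemma 5(2) applied to $E$, every ideal of $F$ contains $T$.

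By Lemma 3, the set $F\cap E_m$ is empty or an ideal of $F$. It does not contain $T$, so it is empty. Thus no member of $E_m$, and hence no equilibrium model of $\Gamma$, has the value $d$ at $x$.

Moreover $d=T(x)\in\mathit{Gen}(S_x)$, so the algorithm has computed $T_{x,d}$, and this model is outside $E_m$. Therefore $k=m$. Step 4 leaves $\mathit{Eq}(\Gamma)$ unchanged and removes $d$ from $S_x$. With $n$ atoms, the algorithm stops after at most $n|D|+1$ rounds, with a correct answer.

The table $\mathit{Gen}$ need not be known. There are constantly many possible tables, so one can run the algorithm with each of them and abandon a run if step 2 fails. Every model returned has been checked, and the correct table returns one if any exists.

Suppose now that **EM** fails. By Fact 1, the CSP over finitely many relations $\mathit{Eq}(\Gamma^j)$ is NP-complete. Given an instance, take a frozen atom for each variable. For each constraint $\mathit{Eq}(\Gamma^j)(z_1,\dots,z_n)$, add a fresh copy of $\Gamma^j$ on atoms $y_1,\dots,y_n$, together with the agreements $y_i\approx z_i$.

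An agreement holds in $H$ exactly when it holds in $\hat H$. So a challenger on one copy extends to a challenger of the whole theory, and every challenger of the whole theory restricts to a challenger on some copy. A total interpretation is therefore an equilibrium model exactly when it satisfies the agreements and is an equilibrium model of every copy. Such an interpretation exists exactly when the instance is satisfiable. ∎

### Remaining proofs

**Proof of Theorem 1.** Combine Theorems 2 and 3. When checking is in P, the oracle of Theorem 3 can be removed, and existence is in NP by guessing a candidate. In all cases checking is in coNP, which gives the bound $\mathrm P^{\mathrm{NP}}$ under **EM**. ∎

**Proof of Proposition 2.** Fix a prime $p>|V|$. By Fact 1 it suffices to test the finitely many cyclic operations of arity $p$. If we identify some atoms of a theory, the models of the result are the old models that are constant on each class of identified atoms.

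Suppose that $T_1,\dots,T_p\in\mathit{Eq}(\Gamma)$ and $T=c(T_1,\dots,T_p)\notin\mathit{Eq}(\Gamma)$. Let $H$ be a challenger of $T$ if $T$ is a model, and let $H=T$ otherwise. Identify the atoms that have the same tuple $(T_1(z),\dots,T_p(z),H(z))$. The $T_i$ remain equilibrium models and $T$ is still not one. So a counterexample exists with at most $|V|^{p+1}$ atoms.

For **RC**, suppose that challengers $H_1,\dots,H_p$ of an $e$-rooted pair are mapped to a non-challenger. Identify the atoms that have the same tuple $(H_1(z),\dots,H_p(z))$. The pair remains $e$-rooted and the failure persists, with at most $|V|^p$ atoms. Up to renaming, there are finitely many theories of these sizes. ∎

**Proof of Corollary 1.** An atom is accepted when its value is $\mathbf t$. Unary constraints can require or forbid this total value, which reduces credulous acceptance, and the failure of sceptical acceptance, to existence. Conversely, add a fresh atom $a$ with the fact $a$ or with the constraint $\neg a$, respectively.

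For item 2, the existence of stable extensions is NP-complete. By Theorem 1, existence for $\mathcal C$ is in NP if **RC** holds and is coNP-hard otherwise. ∎

**Proof of Proposition 3.** *Checking.* Order the nine values linearly so that those with $+\in\alpha$ lie above all others, and let $f$ be the binary minimum. Let $H_1,H_2$ be challengers of an $e$-rooted pair $(\Gamma,T)$, and put $H=f(H_1,H_2)$. Then $\hat H=T$, the root has value $e$, and $H$ satisfies all unary constraints and agreements.

If the antecedent of a generator holds at the world $h$ under $H$, it holds there under both $H_i$. The consequent then holds under both $H_i$, and so under $H$, because $H(y)$ is one of the $H_i(y)$. The world $t$ depends only on $T$. Hence $H$ is a challenger, and **RC** holds.

*The generator $x\Rightarrow y$ alone.* Let $c$ be the binary maximum for $\mathbf u<\mathbf f<\mathbf b<\mathbf t$. Let $T_1,T_2\in\mathit{Eq}(\Gamma)$ and $T=c(T_1,T_2)$. Consider a constraint $x\Rightarrow y$. If $T(x)=\mathbf t$, then some $T_i(x)=\mathbf t$, so $T_i(y)\in\{\mathbf b,\mathbf t\}$ and $T(y)\in\{\mathbf b,\mathbf t\}$. Unary constraints and agreements are preserved too, so $T$ is a model.

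Let $H$ be a model with $\hat H=T$. Define $H_i(z)=H(z)$ if $T_i(z)=T(z)$, and $H_i(z)=T_i(z)$ otherwise. Then $\hat H_i=T_i$, and $H_i$ satisfies the unary constraints and agreements.

The antecedent of $x\Rightarrow y$ holds at $h$ under $H_i$ only if $H_i(x)=\mathbf t$. In that case $T_i(x)=T(x)=\mathbf t$ and $H(x)=\mathbf t$. So $y$ holds at $h$ under both $H$ and $T_i$, and hence under $H_i$. Thus $H_i$ is a model, and $H_i=T_i$. Each atom has $T(z)=T_i(z)$ for some $i$, so $H=T$. This proves **EM**, and Theorem 1 applies.

*The other cases.* Existence is in NP by **RC**. By repeating atoms in an antecedent, every other set of generators expresses one of $x\leadsto y$, $\ x_1\wedge x_2\Rightarrow y$ and $x\to y$. The first gives NP-hardness by Section 2.2. For the other two we reduce from 3-SAT.

For $x_1\wedge x_2\Rightarrow y$, take an atom with values in $\{\mathbf u,\mathbf t\}$ for each literal $\ell$, an atom for each clause $C$, and an atom $z$ with the constraint $\neg z$. Add $\ell\wedge\bar\ell\Rightarrow z$ for complementary literals, $\ell\wedge\ell\Rightarrow C$ for $\ell\in C$, and $\neg\neg C$ for each clause. An equilibrium model exists exactly when some consistent set of literals meets every clause.

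For $x\to y$, take an atom for each occurrence of a variable. Allow it the values $\mathbf t$ and $\mathbf b$, and one non-total value. This is $(\{-\},\{+,-\})$ for a positive occurrence and $(\varnothing,\{+\})$ for a negative one. Link the occurrences of each variable by agreements, and the occurrences in each clause by a cycle of implications.

Reading $\mathbf t$ as true and $\mathbf b$ as false, total models are truth assignments. An occurrence can lose its $+$ at $h$ only if its literal is false, and along a cycle either all occurrences lose it or none does. So a total model has a challenger exactly when it falsifies a clause. ∎

**Proof of the claim in Example 3.** The operation $f$ above gives **RC**, because $\mathit{next}$ and the double negations depend only on total values.

For **EM**, let $c$ be the idempotent commutative operation with $c(\mathbf t,\mathbf b)=\mathbf t$ that, on values of different classes, returns the one whose class is the successor of the other's. The operation it induces on $\mathbb Z_3$ commutes with adding 1, so $c$ preserves the total tuples of $\mathit{next}$.

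The total tuples of the second generator form $\{\mathbf b,\mathbf t\}^2$, and on $\{\mathbf b,\mathbf t\}$ the operation $c$ is the maximum used above. Since $c$ always returns one of its arguments, the argument with $H_1$ and $H_2$ applies unchanged. ∎
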